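# The Price of Backward Induction: An Exact 1/(T+1)! Law for Transitive Context-Ordinal MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Preference-based RL, social choice, dynamic programming, exploitability, lower bounds

## Summary

Ordinal dynamic programming chooses each action by an election among future time steps. Anonymous (2026) showed that the resulting policy can lose to another policy, and noted that no non-trivial environment-independent bound on the loss is known.

We determine the best such bound when states are ranked transitively and the agent makes $T$ decisions. If each decision depends only on the part of the environment still reachable, the largest vote share that can be guaranteed against every challenger is exactly $1/(T+1)!$. Holding elections over one rollout per action makes the best guarantee doubly exponentially small. Keeping only pairwise margins makes it zero once $T\ge2$.

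## Contribution(s)

All four statements concern transitive state preferences, $T$ decisions, and the worst case over discount factors and finite action sets.

1. Constructing a local planner that wins at least a $1/(T+1)!$ share against every policy, including under stochastic transitions.
   **Context:** Each election uses the minimax method of Charikar et al. (2025a). We find a sequence of objectives whose guarantees telescope.
2. Proving that no local planner guarantees more, even on finite deterministic environments.
   **Context:** The counterexamples of Anonymous (2026) concern rules that follow local majorities. Ours applies to any function of the reachable environment.
3. Showing that the best guarantee with one rollout per action is $2^{-\Theta(2^T)}$.
   **Context:** This is the ballot format of the original framework. The hard instances have countably many states.
4. Showing that margin-based and Condorcet-consistent one-rollout rules have guarantee zero for $T\ge2$.
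   **Context:** This covers Maximal Lotteries, with or without KL regularization. The hard instances are again countable.

## Abstract

We quantify the conflict between local planning and global unexploitability in Context-Ordinal MDPs with transitive state preferences and $T$ decisions. A planner is local if its action distribution at a state depends only on the environment reachable from that state. In the worst case over environments and discount factors, the best vote share that a local planner can guarantee against every policy is exactly $1/(T+1)!$. The guarantee holds under stochastic transitions, and the matching examples are finite and deterministic. Voting rules approach this value as the number of rollouts per action grows. With one rollout per action and countable state spaces, the optimum is $2^{-\Theta(2^T)}$. In that setting, margin-based and Condorcet-consistent rules guarantee nothing once $T\ge2$.

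## 1 Introduction

In a Context-Ordinal MDP (CO-MDP), two policies are compared by rolling both out and letting each time step vote for the better state, with votes discounted geometrically (Anonymous, 2026). A Maximal Lottery over whole policies wins at least half of this vote against any challenger. Ordinal dynamic programming replaces that global election with a small election at each state.

Anonymous (2026) showed that the replacement has a cost. A continuation discarded at one state can defeat the policy eventually chosen at the root, even when states are ranked transitively. Their examples use rules that follow local majorities. A different rule might keep some probability on the losing continuation, and a planner with a full model of the future might do better still.

We therefore ask: *How much of the vote can any form of backward induction guarantee?*

For transitive preferences and $T\ge2$ decisions, the answer depends on what each decision may use.

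| Information used at a state | Best worst-case vote share |
|---|---|
| Pairwise margins between actions | $0$ |
| Rankings of one rollout per action | $2^{-\Theta(2^T)}$ |
| Rankings of $r$ rollouts per action, as $r\to\infty$ | $1/(T+1)!$ |
| The entire reachable environment | $1/(T+1)!$ |

The positive entries do not depend on the number of states, the number of actions, or the discount factor. In this setting they supply the bound on exploitability that Anonymous (2026, Section 4.4) note is missing. The last row also limits every possible improvement of the local voting rule: the familiar guarantee of $1/2$ for one decision becomes $1/6$ for two, $1/24$ for three, and $1/120$ for four.

## 2 Preliminaries

### 2.1 CO-MDPs with T Decisions

A **$T$-stage CO-MDP**, for $T\ge1$, has a countable state space $\mathcal S=\mathcal S_T\sqcup\dots\sqcup\mathcal S_0$, finite action sets $\mathcal A(s)$, a transition kernel, a discount factor $\gamma\in(0,1)$, and an initial state $s_0\in\mathcal S_T$. States in $\mathcal S_j$ have *height* $j$. Every transition from height $j\ge1$ leads to height $j-1$. At height $0$ there is one action, and the process evolves inside $\mathcal S_0$ forever.

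Preferences are given by one weak order $\succeq$ on $\mathcal S$, that is, a complete and transitive relation. Appendix B.2 shows that our guarantees fail without transitivity.

### 2.2 Vote Shares and Voting Rules

Let $N$ be a random voter, independent of all trajectories, with $\Pr(N=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Let $X$ and $C$ be independent trajectories from $s_0$ under policies $\pi$ and $\sigma$. The **vote share** of $\pi$ against the challenger $\sigma$ is

$$W(\pi,\sigma)=\Pr(X_N\succ C_N)+\tfrac12\Pr(X_N\sim C_N).$$

The challenger's winning margin is $1-2W(\pi,\sigma)$. Challengers may be randomized and history-dependent.

Suppose $\pi$ is already defined below the height of $s$. For each action $a$, draw $r$ independent rollouts that start at $s$, take $a$, and then follow $\pi$. Ranking all their states at time $N$ gives a *ballot*. The distribution of this ballot is the *profile* at $s$.

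An **$r$-rollout voting rule** maps the profile to the lottery $\pi(\cdot\mid s)$. It may also depend on $T$, $\gamma$, and the height of $s$. The framework of Anonymous (2026) has $r=1$.

For $r=1$, the *margin* of $a$ over $b$ is the probability that the ballot ranks $a$ above $b$, minus the probability of the reverse. A **margin rule** uses the profile only through these margins. A rule is **Condorcet-consistent** if it selects with certainty any action that has a positive margin over every other action.

## 3 Local Planning

### 3.1 Motivating Intuition: The Two-Round Primary

Suppose that each of many large parties selects a lottery over its members, and a general election then selects a lottery over parties. Each voter gives every candidate $x$ an independent uniform score $\xi(x)$ and ranks the members of each party by score.

Whatever party $i$ does, some member $c_i$ receives almost no probability. The primaries have not revealed how voters compare different parties. Let each voter put first the candidates who score at least as high as their own party's $c_i$. These candidates are grouped by party, and the groups are ordered by decreasing $\xi(c_i)$.

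The general election must in turn neglect some party. Let $c$ be that party's neglected member. A voter prefers a winner $x$ from another party $i$ to $c$ only if

$$\xi(x)\ge\xi(c_i)\ge\xi(c).$$

For three distinct candidates, this has probability $1/6$. Each further round adds one more score to the chain.

### 3.2 Formal Problem Definition

The *sub-MDP at $s$* consists of the states reachable from $s$, including $s$, with their names, actions, transitions, and the restriction of $\succeq$ to them. A **local planner** is any function that determines $\pi(\cdot\mid s)$ from $T$, $\gamma$, $s$, and the sub-MDP at $s$.

Every voting rule defines a local planner. A general local planner may also distinguish individual time steps, inspect discarded continuations, and use unlimited computation.

The **guarantee** of a planner at depth $T$ is the infimum of $W(\pi,\sigma)$ over all $T$-stage CO-MDPs and all challengers $\sigma$, where $\pi$ is the planner's policy.

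### 3.3 An Optimal Planner

To handle ties, attach an independent uniform number $U\in[0,1]$ to each trajectory $X$. Write $\tilde X_t=(X_t,U)$ and order these pairs lexicographically. Then $W(\pi,\sigma)=\Pr(\tilde X_N\succ\tilde C_N)$.

For $1\le j\le T$ and $u\in[0,1]$, define

$$z_j(u)=\min\{1,(j!\,u)^{1/j}\},\qquad g_j(u)=\frac{(1-z_j(u))^{T-j+1}}{(T-j+1)!}.$$

Fix a state $s$ of height $j$. Let $X^a$ be a rollout that takes $a$ at $s$ and then follows $\pi$, and put $F^a_{s,t}(y)=\Pr(\tilde X^a_t\succ y)$. For a lottery $p$ over actions, set

$$L_a(p)=\mathbb E\,g_j\Big(\sum_b p_b\,F^b_{s,N}(\tilde X^a_N)\Big).\tag{1}$$

The argument of $g_j$ is the chance that the lottery beats the realized outcome of $a$. Thus $L_a(p)$ is large when $a$ often yields outcomes that $p$ can rarely match.

Our planner takes $\pi(\cdot\mid s)$ to be the least-norm minimizer of $\max_aL_a(p)$. This is a convex program. For $T=1$, it returns a Maximal Lottery.

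**Theorem 1 (The Factorial Guarantee).** *In every $T$-stage CO-MDP, this local planner satisfies*

$$W(\pi,\sigma)\ge\frac1{(T+1)!}\qquad\text{for every challenger }\sigma.$$

*For each $r\ge2$, some $r$-rollout voting rule, depending on $T$ and the height, has guarantee at least $1/(T+1)!-2T^2r^{-1/(2T)}$.*

The proof is in Appendix A.1. It tracks a concave function of the chance of beating the challenger, and shows that each election uses up at most $1/(T+1)!$ of this potential.

## 4 The Factorial Trap

### 4.1 A Counterexample for Every Local Planner

Let $B$ be binomial with parameters $T$ and $1-1/k$, and define

$$\beta(T,k)=\mathbb E\,\frac1{(B+1)!}\le\frac1{(T+1)!}+\frac Tk.$$

The inequality holds because $\Pr(B<T)\le T/k$.

**Theorem 2 (The Factorial Trap).** *Fix $T\ge1$, $k\ge2$, $\gamma\in(0,1)$, and $\lambda\in(0,1]$. For every local planner, there are a finite deterministic $T$-stage CO-MDP with discount $\gamma$ and at most $k$ actions per state, and a deterministic challenger $\sigma$, such that*

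$$W(\pi,\sigma)\le(1+\lambda)\,\beta(T,k)+\frac{3(1-\gamma)\,T(T+1)\ln k}{\lambda}.$$

*Proof.* **1. The environment.** Take the complete $k$-ary tree of depth $T$, with leaf set $\mathcal L$. Choose $n$ with $\gamma^n\le1/2$. Replace each leaf $x$ by a cycle of states $(x,0),\dots,(x,n-1)$, entered at $(x,0)$.

For each phase $v\in\{0,\dots,n-1\}$, we will construct a linear order $\succ_v$ on $\mathcal L$. Cycle states are ranked first by their phase $v$ and then by $\succ_v$. Internal tree nodes are tied with each other and lie below all cycle states. This defines a weak order.

Voters $t<T$ have total weight at most $T(1-\gamma)$. Conditional on $N\ge T$, both trajectories are in phase $v$ with probability

$$w_v=\frac{(1-\gamma)\gamma^v}{1-\gamma^n}\le w:=2(1-\gamma).$$

**2. The scores.** Draw independent uniform scores $\xi_v(x)$ for all phases and leaves. For a tuple $\mathbf x=(x_0,\dots,x_T)$ of leaves with $d(\mathbf x)$ distinct entries, put

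$$Z(\mathbf x)=\sum_vw_v\,\mathbf 1[\xi_v(x_0)\ge\dots\ge\xi_v(x_T)].$$

The indicators are independent, and each has mean at most $q=1/d(\mathbf x)!$. By convexity, $e^{\lambda w_v/w}-1\le(w_v/w)(e^\lambda-1)$. Hence

$$\mathbb E\,e^{\lambda Z(\mathbf x)/w}\le e^{(e^\lambda-1)q/w}<e^{\lambda(1+\lambda)q/w}.$$

There are $K=|\mathcal L|^{T+1}$ tuples. By Markov's inequality, each violates

$$Z(\mathbf x)\le\frac{1+\lambda}{d(\mathbf x)!}+\frac{w\ln K}{\lambda}\tag{2}$$

with probability less than $1/K$. Fix distinct scores that satisfy (2) for all tuples.

**3. The orders.** Working upward, we give each node $u$ a distinguished descendant leaf $c(u)$ and define the orders on its descendant leaves. For a leaf $x$, set $c(x)=x$.

Suppose this has been done for the children of $u$, and fix a phase $v$. Split the leaves below each child $u'$ into a *head* $\{x:x\succeq_vc(u')\}$ and a *tail* containing the rest. Rank all heads first, in decreasing order of $\xi_v(c(u'))$. Then rank the tails, in a fixed order. Keep the existing order inside each head and tail. The result extends the order of every child.

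The sub-MDP at $u$ is now fixed, and so is $\pi(\cdot\mid u)$. *Mark* a child $u^*$ of least probability and set $c(u)=c(u^*)$.

Since $c(u)$ is the last element of its head, a leaf $x$ below a child $u'$ satisfies

$$x\succeq_vc(u)\iff x\succeq_vc(u')\ \text{ and }\ \xi_v(c(u'))\ge\xi_v(c(u)).\tag{3}$$

**4. The count.** Let the challenger go to $c(s_0)$. If $x=u_0,u_1,\dots,u_T=s_0$ is the path from a leaf to the root, iterating (3) gives

$$x\succeq_vc(s_0)\iff\xi_v(c(u_0))\ge\xi_v(c(u_1))\ge\dots\ge\xi_v(c(u_T)).$$

If $u_{j-1}$ is marked, then $c(u_j)=c(u_{j-1})$. Otherwise $c(u_j)$ lies outside the subtree of $u_{j-1}$ and differs from all earlier entries. The tuple therefore has $J+1$ distinct entries, where $J$ counts the unmarked nodes among $u_0,\dots,u_{T-1}$.

At every node, the planner moves to an unmarked child with probability at least $1-1/k$. Thus $J$ stochastically dominates $B$. Averaging (2) over the planner's leaf gives

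$$W(\pi,\sigma)\le T(1-\gamma)+(1+\lambda)\,\mathbb E\frac1{(J+1)!}+\frac{w\ln K}\lambda.\tag{4}$$

The theorem follows because $\ln K=T(T+1)\ln k\ge T\lambda$. □

### 4.2 The Optimal Guarantees

**Corollary 3 (The Price of Locality).** *For $T$-stage CO-MDPs, the following hold.*

*(a) The best guarantee of a local planner at depth $T$ is exactly $1/(T+1)!$.*

*(b) With at most $k\ge2$ actions per state, the best guarantee lies between $\frac12k^{-T}$ and $e^{2\sqrt{kT}}k^{-T}$.*

*(c) Fix $H=1/(1-\gamma)\ge2$ and take the worst case over all $T$. The best guarantee lies between $1/(2H)$ and $O(\log^3H/H)$.*

The proof is in Appendix A.2. The lower bound in (b) comes from uniformly random play, so for fixed $k$ no local planner improves on its exponential rate. The lower bound in (c) comes from consulting only the next time step.

## 5 The Limits of Practical Voting Rules

### 5.1 One Rollout per Action

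The planner of Theorem 1 uses the distribution of each action's outcome at each time step. A single rollout confounds variation across time steps with randomness within a time step. This loss of information changes the optimal rate.

**Theorem 4 (Doubly Exponential Decay).** *There is a single one-rollout voting rule, independent of $T$, $\gamma$, and the height, whose guarantee at every depth $T$ is at least $2^{-6\cdot2^T}$. Every one-rollout voting rule has guarantee at most $2^{-2^T/6}$, even on deterministic $T$-stage CO-MDPs with countably many states.*

Both bounds come from repeated squaring (Appendices A.3 and A.4). Suppose a branch matches the challenger with probability $\delta$. It can be hidden among about $1/\delta$ branches that never do, in such a way that the profile is perfectly symmetric. After the election, the probability is at most about $\delta^2$.

### 5.2 Pairwise Margins

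Anonymous (2026, Section 5.1) propose storing only margins or Borda scores. These statistics suffice to run the corresponding rules, but cannot support a positive guarantee.

**Theorem 5 (Margins and Majorities).** *For $T\ge2$, every margin rule and every Condorcet-consistent one-rollout rule has guarantee zero, even on deterministic $T$-stage CO-MDPs with countably many states.*

The proof is in Appendix A.4. In particular, a one-rollout rule with a positive guarantee must sometimes put probability on other actions even when a local Condorcet winner exists.

## 6 Related Work

The closest work is Anonymous (2026), which extends the Context-Ordinal Games of Gemp et al. (2026) to MDPs. Its "2nd-Worst" trap counts the policies that defeat the local solution, and its Appendix B.1 exhibits a defeat under transitive preferences. We measure the size of the defeat and optimize over planners. Methods that solve a global preference game (Munos et al., 2024; Shani et al., 2024; Colaço Carr et al., 2026) use comparisons outside the current sub-MDP, so Theorem 2 does not apply to them.

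The qualitative tension is classical. It appears in the study of path independence (Plott, 1973), agenda control (McKelvey, 1976), consequentialism (Hammond, 1988), and subtree perfectness (Huntley & Troffaes, 2011). Maximal Lotteries (Fishburn, 1984) can be computed in stages when the groups consist of clones (Brandl et al., 2016). Fischer et al. (2011) study the Copeland scores that a well-designed voting tree can guarantee. We know of no earlier determination of the optimal vote share when the tree is adversarial and the rule is designed.

Our individual elections use ideas from committee selection. Cheng et al. (2020) introduced stable lotteries. Charikar et al. (2025a) applied the minimax theorem to convex functions of a candidate's rank, and confined the adversary to a fraction of the voters. We use the first device in (1) and the second in Appendix A.3. At height one with deterministic transitions, our planner selects a stable $T$-lottery in the sense of Charikar et al. (2025b). What we add is the sequence $g_j$, the potentials that link successive elections, and the matching counterexamples.

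## 7 Conclusion

**What a better rule can achieve.** With transitive preferences and $T$ decisions, ordinal dynamic programming admits a positive guarantee that is independent of the environment. Full ballots and repeated rollouts each improve the best attainable guarantee.

**What locality costs.** No local planner guarantees more than $1/(T+1)!$. Bounded shortlists, shared randomness, and access to numeric rewards each leave this limit in place (Appendix B.1).

We have not determined the exact one-rollout value, the number of rollouts needed to approach the factorial rate, or whether the logarithms in Corollary 3(c) are necessary.

## A Proofs of Main Results

### A.1 Proof of the Factorial Guarantee (Theorem 1)

Write $\kappa=1/(T+1)!$. We use the identity $\int_0^1y^a(1-y)^b\,dy=a!\,b!/(a+b+1)!$.

**1. Each election has value at most $\kappa$.** Since $z_j$ is concave and nondecreasing, $g_j$ is convex and nonincreasing. It is also continuous and nonnegative. Substituting $u=z^j/j!$ gives

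$$\int_0^1g_j(u)\,du=\int_0^1\frac{(1-z)^{T-j+1}z^{j-1}}{(T-j+1)!\,(j-1)!}\,dz=\kappa.$$

Fix a lottery $q$ and draw $A\sim q$. Given $N=t$, the outcome $\tilde X^A_t$ has upper tail function $\sum_bq_bF^b_{s,t}$, and its distribution has no atoms. Evaluating that function at the outcome therefore gives a uniform random variable. Hence $\sum_aq_aL_a(q)=\kappa$.

The function $\sum_aq_aL_a(p)$ is continuous, convex in $p$, and linear in $q$, and both variables range over a simplex. The minimax theorem for such functions (Sion, 1958) gives

$$\min_p\max_aL_a(p)=\max_q\min_p\sum_aq_aL_a(p)\le\kappa.$$

In Steps 2–4 we show that $W(\pi,\sigma)\ge\kappa-T\varepsilon$ whenever $\varepsilon\ge0$ and

$$\max_aL_a(\pi(\cdot\mid s))\le\kappa+\varepsilon\quad\text{at every state of positive height.}\tag{5}$$

The first claim of the theorem is the case $\varepsilon=0$.

**2. The potentials.** For $1\le j\le T$ and $u,z\in[0,1]$, define

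$$\phi_j(u)=\int_0^u\frac{(1-z_j(y))^{T-j}}{(T-j)!}\,dy,\qquad\Phi_j(z)=\phi_j\Big(\frac{z^j}{j!}\Big)=\int_0^z\frac{(1-y)^{T-j}y^{j-1}}{(T-j)!\,(j-1)!}\,dy,$$

with $0^0=1$. Each $\phi_j$ is differentiable, concave, and nondecreasing. Direct integration gives

$$\phi_T(u)=u,\qquad\phi_1(u)+g_1(u)=\frac1{T!}=(T+1)\kappa.\tag{6}$$

Since $z\ge z^j/j!$, we also have

$$\int_0^1\phi_j(z)\,dz\ge\int_0^1\Phi_j(z)\,dz=\int_0^1(1-y)\,\Phi_j'(y)\,dy=(T-j+1)\kappa.\tag{7}$$

**3. The one-step inequality.** We claim that for $2\le j\le T$ and all $u,d\in[0,1]$,

$$\phi_{j-1}(d)\le\phi_j(u)+d\,g_j(u).\tag{8}$$

Put $z=z_j(u)$ and $d^*=z^{j-1}/(j-1)!$. Then $z_{j-1}(d^*)=z$, so $\phi_{j-1}'(d^*)=g_j(u)$. Integration by parts gives

$$\phi_{j-1}(d^*)=\Phi_{j-1}(z)=\Phi_j(z)+d^*g_j(u).$$

A concave function lies below its tangent at $d^*$, so

$$\phi_{j-1}(d)\le\phi_{j-1}(d^*)+(d-d^*)\,g_j(u)=\Phi_j(z)+d\,g_j(u).$$

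Finally, $z^j/j!\le u$ implies $\Phi_j(z)\le\phi_j(u)$. This proves (8).

**4. The induction.** For $t\ge0$, let $F_{s,t}(y)=\Pr(\tilde X_t\succ y)$, where $X$ follows $\pi$ from $s$. For $t\ge1$, this equals $\sum_b\pi(b\mid s)F^b_{s,t}(y)$. We prove that for every $s$ of height $j\ge1$, and every challenger trajectory $C$ from $s$,

$$\mathbb E\,\phi_j\big(F_{s,N}(\tilde C_N)\big)\ge(T-j+1)\kappa-j\varepsilon.\tag{9}$$

By conditioning, we may assume that the challenger's first action is a fixed action $a$.

If $j=1$, then $C$ has the law of $X^a$. By (5) and (6), the left side of (9) is at least $T\kappa-\varepsilon$, as required.

Now let $j\ge2$. Put $S'=C_1$ and $D=F_{S',N-1}(\tilde C_N)$. There are two cases.

- Given $N=1$, the variable $D$ is one minus the challenger's tie-breaker. It is uniform, so (7) applies to $\phi_{j-1}$.
- Given $N\ge2$ and $S'$, the variable $N-1$ has the law of $N$. The rest of $C$ is a challenger trajectory from $S'$, so the induction hypothesis applies.

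Together these give

$$\mathbb E\,\phi_{j-1}(D)\ge(T-j+2)\kappa-(j-1)\varepsilon.\tag{10}$$

Let $Y$ share the challenger's first transition and then follow $\pi$, using fresh randomness and a fresh tie-breaker. Then $Y$ has the law of $X^a$, and

$$D=\Pr(\tilde Y_N\succ\tilde C_N\mid N,S',\tilde C_N).$$

On the event $\tilde Y_N\succ\tilde C_N$, we have $F_{s,N}(\tilde Y_N)\le F_{s,N}(\tilde C_N)$. Since $g_j$ is nonnegative and nonincreasing,

$$\begin{aligned}\mathbb E\big[D\,g_j(F_{s,N}(\tilde C_N))\big]&=\mathbb E\big[\mathbf 1[\tilde Y_N\succ\tilde C_N]\,g_j(F_{s,N}(\tilde C_N))\big]\\&\le\mathbb E\,g_j(F_{s,N}(\tilde Y_N))=L_a(\pi(\cdot\mid s))\le\kappa+\varepsilon.\end{aligned}\tag{11}$$

Apply (8) with $d=D$ and $u=F_{s,N}(\tilde C_N)$, and take expectations. Then (10) and (11) give (9).

At $s_0$ we have $\phi_T(u)=u$, so (9) reads $W(\pi,\sigma)\ge\kappa-T\varepsilon$.

**5. Finitely many rollouts.** In (1), let $X^a$ be the first rollout of $a$. Replace $F^b_{s,N}(\tilde X^a_N)$ by the fraction of rollouts $2,\dots,r$ of $b$ that beat it at time $N$. Call the resulting expectation $\hat L_a(p)$. The tie-breakers refine each ballot uniformly at random, so $\hat L_a(p)$ is determined by the profile.

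Given $N$ and $\tilde X^a_N$, the new argument of $g_j$ is an unbiased estimate of the old one, with variance at most $1/(4(r-1))\le1/r$. Moreover,

$$|g_j(u)-g_j(u')|\le|z_j(u)-z_j(u')|\le(j!\,|u-u'|)^{1/j}\le T|u-u'|^{1/T}.$$

Jensen's inequality gives $|\hat L_a(p)-L_a(p)|\le Tr^{-1/(2T)}$ for all $a$ and $p$. The rule that minimizes $\max_a\hat L_a(p)$ therefore satisfies (5) with $\varepsilon=2Tr^{-1/(2T)}$. □

### A.2 Proof of the Price of Locality (Corollary 3)

**(a)** Theorem 1 gives the lower bound. In Theorem 2, let $\gamma\to1$, then $\lambda\to0$, then $k\to\infty$.

**(b)** The first two of these limits give the upper bound

$$\beta(T,k)=k^{-T}\sum_{i=0}^T\binom Ti\frac{(k-1)^i}{(i+1)!}\le k^{-T}\sum_{i\ge0}\frac{(kT)^i}{(i!)^2}\le k^{-T}e^{2\sqrt{kT}}.$$

Uniform play gives every state-action history at least $k^{-T}$ times its probability under $\sigma$. Its share is thus at least $k^{-T}W(\sigma,\sigma)=k^{-T}/2$.

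**(c)** A Maximal Lottery for comparisons of next states wins at least half the vote of $t=1$, which has weight $1/H$. For the upper bound, take the least $T$ with $(T+1)!\ge H$, so that $T=O(\log H)$. Theorem 2 with $k=\lceil TH\rceil$ and $\lambda=1$ gives $W\le(4+3T(T+1)\ln k)/H$. □

### A.3 Proof of the One-Rollout Guarantee (Theorem 4, First Part)

**1. One election.** Let $R$ be a ballot drawn from a given profile, and let $d\in(0,1]$. We claim that some lottery $p^{(d)}$ satisfies

$$\mathbb E\big[e(R)\,p^{(d)}(\{b:b\succeq_Ra\})\big]\ge d^2/2\tag{12}$$

for every action $a$ and every $[0,1]$-valued function $e$ of the ballot with $\mathbb E\,e(R)\ge d$.

These functions form a polytope, and (12) is linear in $e$, so it suffices to treat the vertices. Consider the finite zero-sum game in which we choose $b$, the opponent chooses $(a,e)$, and we receive $\mathbb E[e(R)\mathbf 1[b\succeq_Ra]]$.

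Given a mixed strategy of the opponent, let $(a,e)$ and $(a',e')$ be independent draws from it, and play $b=a'$. Our payoff is at least

$$\mathbb E\big[e(R)e'(R)\mathbf 1[a'\succeq_Ra]\big]\ge\tfrac12\mathbb E[e(R)e'(R)]\ge d^2/2.$$

The first inequality uses symmetry. The second uses independence given $R$ and Jensen's inequality. The minimax theorem now gives (12).

**2. The rule.** Put $d_j=2^{-(3\cdot2^j-j-3)}$, so that $d_0=1$ and $d_{j+1}=2^{-j-2}d_j^2$. The rule outputs

$$p=\sum_{j\ge0}2^{-j-1}p^{(d_j)}.$$

**3. A coupling.** We show that from any state of height $j$, a challenger trajectory $C$ can be coupled with a $\pi$-trajectory $X$, independently of $N$, so that $\Pr(X_N\succeq C_N)\ge d_j$. At height $0$, take $X=C$.

At height $j+1$, condition on the challenger's first action $a$. Let $X^a$ share its first transition, and continue with the coupling for height $j$. Then

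$$\Pr(X^a_N\succeq C_N)\ge(1-\gamma)+\gamma d_j\ge d_j.$$

Draw the rollouts $X^b$ for $b\ne a$ independently. The ballot $R$ of all the rollouts at time $N$ is distributed according to the profile. Draw $A\sim p$ independently and set $X=X^A$, which is a $\pi$-trajectory.

Put $e(R)=\Pr(X^a_N\succeq C_N\mid R)$. Transitivity and (12) give

$$\Pr(X_N\succeq C_N)\ge\mathbb E\big[e(R)\,p(\{b:b\succeq_Ra\})\big]\ge2^{-j-1}d_j^2/2=d_{j+1}.$$

**4. Removing the coupling.** Take independent copies $(X,C)$ and $(X',C')$ of the coupling at $s_0$, with a common voter $N$. Put $I=\mathbf 1[X_N\succeq C_N]$ and $I'=\mathbf 1[X'_N\succeq C'_N]$. Let $\omega(x,y)$ equal $1$, $\frac12$, or $0$ according as $x\succ y$, $x\sim y$, or $x\prec y$. Then

$$W(\pi,\sigma)=\mathbb E\,\omega(X_N,C'_N)\ge\mathbb E[II'\omega(C_N,C'_N)]=\tfrac12\mathbb E[II']\ge\tfrac12d_T^2\ge2^{-6\cdot2^T}.$$

The three middle steps use, in order, transitivity, symmetry, and Jensen's inequality after conditioning on $N$. □

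### A.4 Proofs of the One-Rollout Counterexamples (Theorems 4 and 5)

**1. Realizing an electorate.** Take a finite tree of depth $T$ with $\ell$ leaves, all at height $0$. Let $\mu$ be any distribution over linear orders of the leaves. If $\gamma\ge1-1/\ell!$, there are orders $\succ_0,\succ_1,\dots$ such that

$$\sum_{i:\ \succ_i\,=\,o}(1-\gamma)\gamma^i=\mu(o)\qquad\text{for every order }o.$$

To see this, assign each $i$ in turn to an order with the largest unfilled mass. Before step $i$, the unfilled masses sum to $\gamma^i$, so the largest is at least $\gamma^i/\ell!\ge(1-\gamma)\gamma^i$. They therefore stay nonnegative and tend to zero.

Replace each leaf $x$ by an infinite path $(x,0),(x,1),\dots$. Rank the states $(x,i)$ first by $i$ and then by $\succ_i$. Tie all internal nodes below them.

At a node of height $j$, the profile puts mass $1-\gamma^{j-1}$ on complete indifference. With the remaining mass, it ranks the leaves reached by the rollouts according to an order drawn from $\mu$. The profile thus depends only on the restriction of $\mu$ to the leaves below that node.

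We may therefore build the tree and $\mu$ upward, and realize $\mu$ at the end. In each construction below, $\ell$ is fixed in advance, so $\gamma$ can be chosen first and arbitrarily close to $1$.

For a distinguished leaf $c$, write $\delta=\Pr(X\succeq c)$. Here $X$ is the rule's random leaf, and the order is drawn independently from $\mu$. In the final tree, the challenger that goes to $c$ gives

$$W\le\delta+T(1-\gamma).\tag{13}$$

**2. Adding decoys.** Given a tree with parameter $\delta$, add a new root with $k\ge2$ actions. One action leads to the old tree. The others lead along single-action paths to new leaves, called *decoys*. Insert the decoys into the old order using fresh randomness, with their relative order uniform and independent of everything else. We use two placements.

*Placement A, for $\delta\le1/k$.* Put $M$ decoys immediately below $c$ and the rest at the bottom, where

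$$\Pr(M=i)=\frac1{k(1-\delta)}\quad(1\le i\le k-1),$$

and $M=0$ otherwise. These probabilities sum to at most one because $\delta\le1/k$.

The number of decoys above $X$ is zero if $X\succeq c$, and is $M$ otherwise. This number is therefore uniform on $\{0,\dots,k-1\}$. All strict ballots are equally likely, whichever action leads to the old tree.

Attach the old tree to an action that the rule, on this profile, selects with probability at most $1/k$. Every decoy loses to $c$, so the new parameter satisfies

$$\delta'\le\delta/k.\tag{14}$$

*Placement B, for $\delta\ge1/2$.* Let $\theta=1-1/(2\delta)$. Put all decoys at the top with probability $\theta$, and immediately below $c$ otherwise. Then $X$ beats each decoy with probability $(1-\theta)\delta=1/2$, so all margins vanish.

If the rule is a margin rule, or if $k=2$, its input does not depend on which action leads to the old tree. Attach the old tree to a least likely action. Since $\theta\le\delta$,

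$$\delta'\le\frac\delta k+\Big(1-\frac1k\Big)\theta.\tag{15}$$

**3. Proof of Theorem 4, second part.** Start with the single leaf $c$, so that $\delta_0=1$. At the first three levels take $k=2$, using Placement A if $\delta\le1/2$ and Placement B otherwise. Placement A gives at most $1/4$, and the bound (15) increases with $\delta$. Hence

$$\delta_1\le\tfrac34,\qquad\delta_2\le\tfrac{13}{24},\qquad\delta_3\le\tfrac{193}{624}<\tfrac13.$$

For $j\ge3$, pass from height $j$ to height $j+1$ using Placement A with $k=3^{2^{j-3}}$. By (14) and induction, $\delta_j\le3^{-2^{j-3}}$ for all $j\ge3$.

These estimates give $\delta_T\le2^{-2^T/6}$ for every $T\ge1$. Let $\gamma\to1$ in (13). □

**4. Proof of Theorem 5.** At height one, take $k\ge2$ leaves in uniformly random order. Let $c$ be a leaf that the rule selects with probability $p_c\le1/k$. Then $\delta=(1+p_c)/2$.

For a margin rule, apply Placement B with $k$ actions. Here $\theta=p_c/(1+p_c)\le1/k$, so (15) gives $\delta'\le2/k$.

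For a Condorcet-consistent rule, add a single decoy. Put it at the top with probability $1/k$, and immediately below $c$ otherwise. The old tree beats it with probability $(1-1/k)\delta\le(1-k^{-2})/2<1/2$. The rule therefore selects the decoy with certainty, and $\delta'=1/k$.

For $T>2$, add single-action states above the root. In (13), let $\gamma\to1$ and then $k\to\infty$. □

## B Additional Counterexamples

### B.1 Stronger Planners

**Proposition 6 (Robustness of the Trap).** *On finite deterministic $T$-stage CO-MDPs, a local planner still has guarantee at most $1/(T+1)!$ if it is given any one of the following.*

*(a) Shortlists of a fixed size $m$. Each state stores at most $m$ plans, determined by its sub-MDP. A plan is a lottery over pairs consisting of an action and a plan stored at the resulting state. The planner executes a plan stored at the root.*

*(b) A random seed shared by all states, with the vote share averaged over the seed.*

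*(c) The values on the current sub-MDP of a numeric reward function representing $\succeq$, supplied as part of the instance.*

*Proof.* We change the marking in the proof of Theorem 2. Inequality (4) holds for any marks and any distribution over leaves. If the planner visits a marked node with probability at most $\eta$, then $\mathbb E[1/(J+1)!]\le1/(T+1)!+\eta$.

(a) Mark a child that minimizes the sum, over the parent's stored plans, of the probability of entering it. Every stored plan enters that child with probability at most $m/k$. Thus $\eta\le Tm/k$.

(b) Change the branching as follows. If there are $n_j$ nodes at height $j$, give each of them $kn_j$ children. Inequalities (2) and (4) still hold, with $K=|\mathcal L|^{T+1}$. Mark a child of least seed-averaged probability. Each marked edge leaving height $j$ is used with probability at most $1/(kn_j)$. A union bound gives $\eta\le T/k$.

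(c) Fix the transition graph. For each internal node $u$, consider each weak order on the states reachable from $u$, and let $h$ be its number of indifference classes. Any $h$-element subset of $\mathbb N$ assigns rewards to these classes in increasing order. Color the subset by the first least likely child that the planner then has at $u$.

Ramsey's theorem (Ramsey, 1930) states that every finite coloring of the $h$-element subsets of an infinite set is constant on the $h$-element subsets of some infinite subset. There are finitely many colorings here, so repeated application gives one infinite set that works for all of them.

When rewards come from this set, the marked child depends only on the order of the sub-MDP. Run the construction with these marks, and represent the final order by rewards from the set. Then $\eta\le T/k$.

In each case, let $\gamma\to1$, then $\lambda\to0$, then $k\to\infty$. □

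### B.2 Transitivity Is Necessary

Suppose that pairwise state comparisons may be arbitrary. Take a $k$-ary tree of depth two with absorbing leaves, and initially tie all states. At each node of height one, mark a least likely leaf. Now let every marked leaf beat every unmarked leaf in the other branches. This changes no sub-MDP of height one.

Let the challenger choose the marked leaf in a branch that is least likely at the root. It beats the planner's leaf unless that leaf is marked or lies in the same branch. Thus $W\le(1-\gamma)+2/k$, and every local planner has guarantee zero.
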